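# A Short Proof of the Uniform Convergence Rates of Local POET

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Peng, Li and Leng (2021) estimate a large covariance matrix that varies with an index variable, using local principal components followed by thresholding. We derive uniform convergence rates for this estimator from one entrywise concentration bound and one matrix identity. The data are geometrically mixing and sub-Gaussian, with a known number of pervasive factors and a sparse error covariance. The proof analyses no estimated factors, loadings or individual eigenvectors, and does not use the Woodbury formula. It recovers Theorems 1–3 of that paper in full when fourth moments conditional on the index are bounded, and also without that condition when the bandwidth is of order at least $T^{-1/4}$. Some such proviso is unavoidable: an example satisfies all the printed assumptions and violates each of the three theorems by a factor $\sqrt{\log T}$.

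*Keywords*: Approximate factor model, Kernel estimation, Low-rank approximation, Thresholding, Uniform convergence

*JEL classification*: C13, C14, C38

## 1 Introduction

The covariance matrix of a large panel is often modelled as a low-rank matrix plus a sparse one. The POET estimator of Fan, Liao and Mincheva (2013) keeps the leading principal components of the sample covariance matrix and thresholds the remainder. Wang, Peng, Li and Leng (2021), henceforth WPLL, let both parts depend on an index variable and localise the estimator with a kernel. Their Theorems 1–3 give convergence rates, uniform over an expanding interval, for the error covariance, the full covariance and its inverse.

Their proof first recovers the factors and loadings up to a random rotation, and then compares fitted residuals with the true errors. These steps rest on four lemmas proved in a supplement. The relative error needs a further expansion, and the inverse needs the Sherman–Morrison–Woodbury formula and a six-term decomposition.

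Shorter routes are known in the static case. Fan, Liu and Wang (2018) separate the deterministic analysis of POET from the probabilistic one, given entrywise rates for a pilot matrix and its leading eigenvalues and eigenvectors. Fan, Wang and Zhong (2018) obtain the eigenvector rates from an $\ell_\infty$ perturbation theorem, and Fan, Li and Liao (2021) give a simpler proof of a version with separated eigenvalues. Habibnia and Kazemzadeh (2026, Section 2.4) state an entrywise bound for the low-rank part that allows tied eigenvalues and passes through the population principal components. The reduction to an entrywise pilot bound is therefore not ours, and the entrywise conclusion of Lemma 1 below is essentially known. We have not consulted the supplements of WPLL or of Habibnia and Kazemzadeh, so our comparisons refer to their main texts.

Our contribution is the argument. Let $\widetilde{\mathbf A}$ be the rank-$K$ truncation of a positive semidefinite matrix $\mathbf S$, and let $\mathbf A$ be its rank-$K$ target. If $\widetilde{\mathbf P}$ and $\mathbf P$ project onto the ranges of $\widetilde{\mathbf A}$ and $\mathbf A$, then

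$$\widetilde{\mathbf A}-\mathbf A=\widetilde{\mathbf P}(\mathbf S-\mathbf A)+(\mathbf I-\widetilde{\mathbf P})(\widetilde{\mathbf A}-\mathbf A)\mathbf P. \tag{1.1}$$

Splitting an error by projections is a familiar device (e.g., Luo, Han and Zhang, 2021). The point here is that this one splitting bounds the entrywise error, the relative error and the error of the inverse, each in a few lines. Weyl's inequality is the only perturbation result needed. The only random object to be controlled is the kernel-weighted covariance matrix of the observed data.

The argument also exposes a gap in the original statement. WPLL impose unconditional moment bounds, whereas the variance of a kernel average depends on local fourth moments. We prove the theorems with a rate that displays this dependence. Corollary 1 recovers the WPLL rates when conditional fourth moments are bounded, and in several regimes without that condition. Proposition 1 shows that the printed assumptions alone do not suffice.

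Section 2 defines the model and estimator, Section 3 states the rates, Section 4 gives the counterexample and Section 5 concludes. All proofs are in Appendix A. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator (or Euclidean), Frobenius and entrywise maximum norms, and set $\|\mathbf A\|_{\boldsymbol\Sigma}=N^{-1/2}\|\boldsymbol\Sigma^{-1/2}\mathbf A\boldsymbol\Sigma^{-1/2}\|_F$. Further, $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue, $\mathbf A^+$ is the Moore–Penrose inverse, $e_j$ is a coordinate vector and $\ell=\log(N\vee T)$. Positive constants $c,C$ do not depend on $N,T,z$ or coordinate indices. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Limits are taken as $N,T\to\infty$ jointly.

## 2 Model and estimation methodology

### 2.1 Model setting

We observe a scalar index $z_t$ and an $N$-vector

$$X_t=\mathbf B(z_t)F_t+u_t,\qquad t=1,\dots,T,$$

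where $\mathbf B(z)=[B_1(z),\dots,B_N(z)]'$ is $N\times K$ and $K$ is fixed and known. The process $(F_t,z_t,u_t)$ is strictly stationary, with $\mathsf E(F_t|z_t)=0$ and $\mathsf E(u_t|z_t,F_t)=0$. The matrix $\boldsymbol\Sigma_F=\mathsf E(F_tF_t'|z_t)$ is fixed and positive definite. Writing $\boldsymbol\Sigma_u(z)=\mathsf E(u_tu_t'|z_t=z)$, we have

$$\boldsymbol\Sigma_X(z):=\mathsf E(X_tX_t'|z_t=z)=\mathbf A(z)+\boldsymbol\Sigma_u(z),\qquad \mathbf A(z)=\mathbf B(z)\boldsymbol\Sigma_F\mathbf B(z)'.$$

The entries of $\boldsymbol\Sigma_X$ and $\boldsymbol\Sigma_u$ are denoted by $\sigma_{X,ij}$ and $\sigma_{u,ij}$.

### 2.2 Kernel-weighted covariance matrix estimation

For a kernel $k$ and bandwidth $b$, put $k_t(z)=k((z_t-z)/b)$ and $w_t(z)=k_t(z)/\sum_s k_s(z)$. Let $\mathbf Y(z)$ be the $N\times T$ matrix with columns $w_t(z)^{1/2}X_t$, and define

$$\mathbf S(z)=\mathbf Y(z)\mathbf Y(z)'=\sum_{t=1}^T w_t(z)X_tX_t'.$$

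Let the columns of $\mathbf Q(z)$ be $K$ leading orthonormal eigenvectors of $\mathbf Y(z)'\mathbf Y(z)$. Suppressing $z$, the WPLL estimates of the factors and loadings are $\sqrt T\mathbf Q$ and $\widetilde{\mathbf B}=\mathbf Y\mathbf Q$. Their residual covariance matrix is $\check{\boldsymbol\Sigma}_u=\mathbf Y(\mathbf I-\mathbf Q\mathbf Q')\mathbf Y'$.

Take a shrinkage function satisfying

$$s_\rho(x)=0\ \text{ for } |x|\le\rho,\qquad |s_\rho(x)-x|\le\rho\ \text{ for all }x. \tag{2.1}$$

Applying $s_{\rho(z)}$ to the off-diagonal entries of $\check{\boldsymbol\Sigma}_u(z)$ gives $\widetilde{\boldsymbol\Sigma}_u(z)$. The final estimator is

$$\widetilde{\boldsymbol\Sigma}_X(z)=\widetilde{\mathbf B}(z)\widetilde{\mathbf B}(z)'+\widetilde{\boldsymbol\Sigma}_u(z).$$

## 3 Large-sample theory

### 3.1 Technical assumptions

Let $L_T$ be bounded away from zero, possibly divergent, and put $J_T=[-L_T-b,L_T+b]$.

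**Assumption 1.** *(a) The $\alpha$-mixing coefficients of $(F_t,z_t,u_t)$ satisfy $\alpha(n)\le C\gamma^n$ for a constant $0<\gamma<1$.*

*(b) The index has a density $f$ with $f\ge a_T>0$ on $[-L_T,L_T]$. The pairs $(z_1,z_t)$, $t\ge2$, have uniformly bounded densities.*

**Assumption 2.** *(a) The functions $B_i$ and $\sigma_{u,ij}$ are uniformly bounded and uniformly Lipschitz on $J_T$.*

*(b) For $|z|\le L_T$ and large $N$, $\lambda_K(\mathbf B(z)'\mathbf B(z))\ge cN$ and the eigenvalues of $\boldsymbol\Sigma_u(z)$ lie in $[c,C]$.*

**Assumption 3.** *For a constant $\theta>0$ and all $i,j$, $\mathsf E e^{\theta u_{it}^2}\le C$ and $\mathsf E e^{\theta F_{jt}^2}\le C$.*

With $I_t(z)=1\{|z_t-z|\le b\}$, define the local fourth moment $\kappa$ and the rates $\nu,\delta$ by

$$\kappa=1+\sup_{|z|\le L_T}\max_{i}\frac{\mathsf E[X_{it}^4I_t(z)]}{b},\qquad \nu=\sqrt{\frac{\kappa\ell}{Tb}},\qquad \delta=\frac1{\sqrt N}+b+\frac{\nu}{a_T}.$$

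**Assumption 4.** *(a) The kernel is a symmetric Lipschitz probability density supported in $[-1,1]$.*

*(b) For positive constants $\theta_2$ and $\iota$, $b\asymp T^{-\theta_2}$ and $T^{1-2\iota}b/\ell^3\to\infty$.*

*(c) The threshold is $\rho(z)=M(z)r$, where $r\to0$ is deterministic and $\delta=O(r)$. Here $\underline M\le M(z)\le\overline M$ for constants $\underline M,\overline M$, with $\underline M$ sufficiently large.*

**Remark 1.** (a) Apart from the choice of $r$, these conditions are taken from WPLL, with their implicit conventions written out. The kernel is nonnegative, since square roots of the weights are taken. Its normalisation and support cost nothing after rescaling. We read their uniform eigenvalue bound for $\mathbf B'\mathbf B/N$ as two-sided, as their proofs of Theorems 3 and 4 do. We read their smoothness conditions as uniform bounds on every kernel window used, and their interval as non-shrinking.

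(b) We do not use their law of large numbers for $\sum_t w_t(z)F_tF_t'$, their second-derivative conditions, or their requirement $NTe^{-\theta T^\iota}\to0$. Nor do we use their cross-sectional conditions

$$\max_{s,t}\mathsf E(u_s'u_t-\mathsf Eu_s'u_t)^4\lesssim N^2,\qquad \max_{s,t}\|\mathbf B(z_s)'u_t\|^2=O_P(N\log T). \tag{3.1}$$

### 3.2 Uniform consistency

Sparsity means that, for a fixed $0\le q<1$ and with the convention $0^0=0$,

$$\sup_{|z|\le L_T}\max_i\sum_{j=1}^N|\sigma_{u,ij}(z)|^q\le m_N. \tag{3.2}$$

**Theorem 1.** *Under Assumptions 1–4 and (3.2),*

$$\sup_{|z|\le L_T}\|\widetilde{\boldsymbol\Sigma}_u(z)-\boldsymbol\Sigma_u(z)\|=O_P(m_Nr^{1-q}).$$

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\sup_{|z|\le L_T}\|\widetilde{\boldsymbol\Sigma}_X(z)-\boldsymbol\Sigma_X(z)\|_{\boldsymbol\Sigma_X(z)}=O_P(\sqrt N r^2+m_Nr^{1-q})$$

*and*

$$\sup_{|z|\le L_T}\|\widetilde{\boldsymbol\Sigma}_X(z)-\boldsymbol\Sigma_X(z)\|_{\max}=O_P(r).$$

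**Theorem 3.** *If in addition $m_Nr^{1-q}\to0$, then with probability tending to one $\widetilde{\boldsymbol\Sigma}_X(z)$ is positive definite for all $|z|\le L_T$, and*

$$\sup_{|z|\le L_T}\|\widetilde{\boldsymbol\Sigma}_X^{-1}(z)-\boldsymbol\Sigma_X^{-1}(z)\|=O_P(m_Nr^{1-q}).$$

Theorems 1–3 of WPLL assert these conclusions for

$$r=\omega/a_T,\qquad \omega^2=\frac{\log T}{Nb}+\frac{\ell}{Tb}+b^2.$$

**Corollary 1.** *Suppose that Assumptions 1–3, 4(a)(b) and (3.2) hold, that $\omega/a_T\to0$, and that*

$$\kappa\ell/(Tb)=O(\omega^2). \tag{3.3}$$

*Then $r=\omega/a_T$ is admissible in Assumption 4(c), so Theorems 1–3 hold with the threshold and rates of WPLL. Any one of the following implies (3.3):*

1. *$\mathsf E(\|F_t\|^4|z_t)$ and $\mathsf E(u_{it}^4|z_t)$ are uniformly bounded, as happens if Assumption 3 holds conditionally on $z_t$;*
2. *$\theta_2\le1/4$;*
3. *$\theta_2<1/3$ and $N$ grows at most polynomially in $T$;*
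4. *$N\ell=O(T)$.*

**Remark 2.** Case 1 covers every dimension and bandwidth allowed by WPLL. Cases 2–4 need no additional moment condition, and case 2 includes the bandwidth $b\asymp T^{-1/5}$ of their simulations. In case 1 the choice $r=\delta$ also sharpens their result: $\log T/(Nb)$ is replaced by $1/N$, and $a_T^{-1}$ multiplies only the sampling error.

## 4 The role of the local fourth moment

Lemma 2 shows that $\kappa\lesssim\log T$ under the unconditional moment bounds. The next result shows that this logarithm can appear in the estimation error, so (3.3) cannot simply be deleted.

**Proposition 1.** *There is a model satisfying Assumptions 1–4 of WPLL, with $q=0$, $m_N=1$ and constant $a_T$, that has the following property. For $\rho=M\omega/a_T$ with any sufficiently large constant $M$, each of*

$$\|\widetilde{\boldsymbol\Sigma}_u(0)-\boldsymbol\Sigma_u(0)\|,\qquad \|\widetilde{\boldsymbol\Sigma}_X(0)-\boldsymbol\Sigma_X(0)\|_{\max},\qquad \|\widetilde{\boldsymbol\Sigma}_X^{-1}(0)-\boldsymbol\Sigma_X^{-1}(0)\|$$

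*is at least $c\,\omega\sqrt{\log T}$ with probability tending to one.*

The printed theorems would make all three quantities $O_P(\omega)$. The example does not contradict their relative-error bound taken alone, and we make no claim about that bound at their rate when (3.3) fails.

## 5 Conclusions

Under Assumptions 1–4 and sparsity, the rates of local POET follow from the entrywise accuracy of $\mathbf S(z)$ through identity (1.1). Serial dependence, smoothing and the expanding interval enter only in establishing that accuracy. The original rates hold under (3.3), and imposing the original exponential moment bounds conditionally on the index is enough to ensure it.

## Appendix A: Proofs of the mathematical results

Appendices A.1–A.3 prove the results of Section 3. Appendix A.4 concerns only the counterexample. Asymptotic inequalities are understood for sufficiently large $N$ and $T$.

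### Appendix A.1: Local POET and standard inequalities

By the singular value decomposition of $\mathbf Y$, the matrix $\widetilde{\mathbf A}:=\widetilde{\mathbf B}\widetilde{\mathbf B}'=\mathbf Y\mathbf Q\mathbf Q'\mathbf Y'$ is the *rank-$K$ truncation* of $\mathbf S$, obtained by keeping its $K$ largest eigenvalues. Also $\check{\boldsymbol\Sigma}_u=\mathbf S-\widetilde{\mathbf A}$.

We use three standard inequalities.

* *Weyl.* For symmetric matrices, $|\lambda_j(\mathbf S)-\lambda_j(\mathbf A)|\le\|\mathbf S-\mathbf A\|$.

* *Davydov (1968).* For a stationary $\alpha$-mixing sequence, $|\mathrm{Cov}(\eta_1,\eta_t)|\lesssim\alpha(t-1)^{1/2}(\mathsf E\eta_1^4)^{1/2}$.

* *Bernstein's inequality for mixing sequences* (Merlevède, Peligrad and Rio, 2009, Theorem 2). Let $\eta_t$ be stationary, with $|\eta_t|\le H$ and $\alpha(n)\le e^{-c_0n}$. Put $v^2=\mathrm{Var}(\eta_1)+2\sum_{t\ge2}|\mathrm{Cov}(\eta_1,\eta_t)|$. Then, for $T\ge2$, $x>0$ and a constant $c$ depending only on $c_0>0$,

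$$\mathsf P\Big(\Big|\sum_{t=1}^T(\eta_t-\mathsf E\eta_t)\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{Tv^2+H^2+xH\log^2T}\Big). \tag{A.1}$$

Since $\alpha(n)\le1/4$ always, Assumption 1(a) supplies such a $c_0$.

### Appendix A.2: Two technical lemmas

**Lemma 1.** *Let $\mathbf A$ and $\mathbf S$ be positive semidefinite $N\times N$ matrices, where $\mathbf A$ has rank $K<N$, $\|\mathbf A\|_{\max}\le C_1$ and $\lambda_K(\mathbf A)\ge N/C_1$. Suppose that every column of $\mathbf S-\mathbf A$ has norm at most $\varepsilon\sqrt N$, with $\varepsilon\le1/(4C_1)$. Let $\widetilde{\mathbf A}$ be the rank-$K$ truncation of $\mathbf S$ and put $\mathbf D=\widetilde{\mathbf A}-\mathbf A$. Then, with constants depending only on $C_1$,*

$$\|\mathbf D\|_{\max}\lesssim\varepsilon, \tag{A.2}$$

*and for all $N\times N$ matrices $\mathbf U,\mathbf V$,*

$$\|\mathbf U\mathbf D\mathbf V\|\lesssim\varepsilon\big(\|\mathbf U\widetilde{\mathbf A}\|\,\|\mathbf V\|+\|\mathbf U\|\,\|\mathbf A\mathbf V\|\big). \tag{A.3}$$

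**Proof.** Put $\mathbf R=\mathbf S-\mathbf A$, so that $\|\mathbf R\|\le\|\mathbf R\|_F\le N\varepsilon$. Weyl's inequality gives $\lambda_K(\mathbf S)\ge3N/(4C_1)$ and $\|\mathbf S-\widetilde{\mathbf A}\|=\lambda_{K+1}(\mathbf S)\le N\varepsilon$. Hence

$$\|\mathbf D\|\le2N\varepsilon,\qquad \|\mathbf A^+\|+\|\widetilde{\mathbf A}^+\|\lesssim1/N.$$

The orthogonal projections onto the ranges of $\mathbf A$ and $\widetilde{\mathbf A}$ are $\mathbf P=\mathbf A^+\mathbf A$ and $\widetilde{\mathbf P}=\widetilde{\mathbf A}\widetilde{\mathbf A}^+=\widetilde{\mathbf A}^+\mathbf S$. Since $\widetilde{\mathbf P}\mathbf S=\widetilde{\mathbf A}$, we have $\widetilde{\mathbf P}\mathbf D=\widetilde{\mathbf P}\mathbf R$. Moreover, $(\mathbf I-\widetilde{\mathbf P})\mathbf D=-(\mathbf I-\widetilde{\mathbf P})\mathbf A$ is unchanged by right multiplication by $\mathbf P$. This proves (1.1):

$$\mathbf D=\widetilde{\mathbf P}\mathbf R+(\mathbf I-\widetilde{\mathbf P})\mathbf D\mathbf P.$$

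Now (A.3) follows from $\|\mathbf U\widetilde{\mathbf P}\|\lesssim\|\mathbf U\widetilde{\mathbf A}\|/N$ and $\|\mathbf P\mathbf V\|\lesssim\|\mathbf A\mathbf V\|/N$.

The columns of $\mathbf A$ and $\mathbf S$ have norm $\lesssim\sqrt N$, so those of $\mathbf P=\mathbf A^+\mathbf A$ and $\widetilde{\mathbf P}=\widetilde{\mathbf A}^+\mathbf S$ have norm $\lesssim N^{-1/2}$. Applying the identity to $e_j$ gives

$$\|\mathbf De_j\|\le\|\mathbf Re_j\|+\|\mathbf D\|\,\|\mathbf Pe_j\|\lesssim\varepsilon\sqrt N.$$

Taking its $(i,j)$ entry and using symmetry then gives

$$|D_{ij}|\le\|\widetilde{\mathbf P}e_i\|\,\|\mathbf Re_j\|+\big(\|\mathbf De_i\|+\|\mathbf D\|\,\|\widetilde{\mathbf P}e_i\|\big)\|\mathbf Pe_j\|\lesssim\varepsilon.\qquad\blacksquare$$

The second lemma uses the usual truncation and grid argument for kernel averages (cf. Hansen, 2008).

**Lemma 2.** *Under Assumptions 1–3 and 4(a)(b), we have $\mathsf EI_t(z)\lesssim b$, $a_T\lesssim1$ and $\kappa\lesssim\log T$. If also $\delta\to0$, then with probability tending to one $\mathbf S(z)$ is defined for all $|z|\le L_T$ and*

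$$\sup_{|z|\le L_T}\|\mathbf S(z)-\boldsymbol\Sigma_X(z)\|_{\max}\lesssim b+\nu/a_T. \tag{A.4}$$

**Proof.** Assumption 4(b) implies $b\to0$ and $Tb\ge\ell^3\log^4T$. In particular, $b\ge1/T$ and $\ell\le T$. Throughout, $|z|\le L_T$.

*Step 1: moments.* For an interval $J$, mixing and Assumption 1(b) give

$$\mathsf P(z_1\in J)^2=\lim_{t\to\infty}\mathsf P(z_1\in J,\,z_t\in J)\lesssim|J|^2.$$

Thus $a_T\lesssim1$ and $\mathsf EI_t(z)\lesssim b$. Also $\mathsf E[I_1(z)I_t(z)]\lesssim b^2$ for $t\ge2$.

Set $X_{0t}=1$, and for $0\le i,j\le N$ write $\xi_t=X_{it}X_{jt}1\{z_t\in J_T\}$. Since $|\xi_t|\lesssim1+\|F_t\|^2+u_{it}^2+u_{jt}^2$ (with $u_{0t}=0$), Assumption 3 and Hölder's inequality give $\mathsf Ee^{c|\xi_t|}\le C$. Hence each fixed moment of $\xi_t$ is bounded and, after decreasing $c$,

$$\mathsf E\big[(1+\xi_t^2)1\{|\xi_t|>h\}\big]\lesssim e^{-ch},\qquad h>0. \tag{A.5}$$

For $i=j\ge1$ this gives

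$$\mathsf E[X_{it}^4I_t(z)]\le h\,\mathsf E[\sigma_{X,ii}(z_t)I_t(z)]+Ce^{-ch}\lesssim hb+e^{-ch}.$$

Taking $h=c^{-1}\log T$ proves $\kappa\lesssim\log T$.

*Step 2: kernel sums.* Let $G_{ij}(z)=(Tb)^{-1}\sum_tk_t(z)X_{it}X_{jt}$. We claim that, with probability tending to one,

$$\max_{0\le i,j\le N}\sup_{|z|\le L_T}|G_{ij}(z)-\mathsf EG_{ij}(z)|\lesssim\nu. \tag{A.6}$$

Replace each summand by $\eta_t=k_t(z)\xi_t1\{|\xi_t|\le h\}$, where now $h$ is a large constant times $\ell$. By (A.5), the probability that this alters any of the sums is $O(N^2Te^{-ch})=o(1)$. The means $\mathsf EG_{ij}(z)$ change by $O(e^{-ch}/b)=O(1/T)$, which is negligible since $\nu\ge T^{-1/2}$.

The definition of $\kappa$ gives $\mathrm{Var}(\eta_1)\lesssim\kappa b$. For $t\ge2$, Hölder's inequality gives

$$|\mathrm{Cov}(\eta_1,\eta_t)|\lesssim\{\mathsf E[I_1(z)I_t(z)]\}^{3/4}+\{\mathsf EI_1(z)\}^{3/2}\lesssim b^{3/2},$$

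while Davydov's inequality gives the bound $C\gamma^{t/2}$. The geometric mean of these two bounds, with weights $2/3$ and $1/3$, is $Cb\gamma^{t/6}$. Summing over $t$ shows that $v^2\lesssim\kappa b$.

Apply (A.1) with $H\asymp\ell$ and $x=\Lambda Tb\nu=\Lambda\sqrt{\kappa Tb\ell}$, where $\Lambda\ge1$. Because $Tb\ge\ell^3\log^4T$, the denominator in the exponent is at most $C\Lambda\kappa Tb$. The probability is therefore at most $2e^{-c\Lambda\ell}$.

Since $2L_Ta_T\le1$ and $\delta\to0$ forces $a_T\ge\nu\ge T^{-1/2}$, there is a grid of mesh at most $T^{-4}$ on $[-L_T,L_T]$ with at most $T^5$ points. For a large fixed $\Lambda$, a union bound covers this grid and all pairs $(i,j)$. The truncated averages and their means have Lipschitz constants $O(h/b^2)=O(T^3)$, so leaving the grid costs $O(1/T)$. This proves (A.6).

*Step 3: the ratio.* At least one of $[z-b,z]$ and $[z,z+b]$ lies in $[-L_T,L_T]$. Hence

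$$p(z):=\mathsf EG_{00}(z)=\int k(y)f(z+by)\,dy\ge a_T/2.$$

As $\nu/a_T\to0$, (A.6) implies $G_{00}(z)\ge p(z)/2>0$. For $i,j\ge1$, conditioning on $z_t$ and using the Lipschitz continuity of $\sigma_{X,ij}$ gives $|\mathsf EG_{ij}(z)-\sigma_{X,ij}(z)p(z)|\lesssim b\,p(z)$. Consequently,

$$|S_{ij}(z)-\sigma_{X,ij}(z)|=\frac{|G_{ij}(z)-\sigma_{X,ij}(z)G_{00}(z)|}{G_{00}(z)}\lesssim\frac{\nu+b\,p(z)}{p(z)}\lesssim\frac\nu{a_T}+b.\qquad\blacksquare$$

### Appendix A.3: Proofs of the main asymptotic theorems

Work on the event (A.4), fix $|z|\le L_T$ and suppress $z$. The argument is now deterministic, with constants independent of $z$. Assumption 2 gives $\|\mathbf A\|_{\max}\lesssim1$, $\lambda_K(\mathbf A)\ge cN$ and

$$\|(\mathbf S-\mathbf A)e_j\|\le\sqrt N\|\mathbf S-\boldsymbol\Sigma_X\|_{\max}+\|\boldsymbol\Sigma_u\|\lesssim\sqrt N\delta\lesssim\sqrt Nr.$$

Thus Lemma 1 applies with $\varepsilon=Cr$. Put $\boldsymbol\Delta=\widetilde{\boldsymbol\Sigma}_u-\boldsymbol\Sigma_u$, so that $\widetilde{\boldsymbol\Sigma}_X-\boldsymbol\Sigma_X=\mathbf D+\boldsymbol\Delta$. Note also that $\|\boldsymbol\Sigma_X^{-1}\|\le\|\boldsymbol\Sigma_u^{-1}\|\lesssim1$ and $\|\boldsymbol\Sigma_X\|\lesssim N$.

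**Proof of Theorem 1.** By (A.2) and (A.4), the entries of $\check{\boldsymbol\Sigma}_u-\boldsymbol\Sigma_u=(\mathbf S-\boldsymbol\Sigma_X)-\mathbf D$ are bounded by $Cr$, where $C$ does not depend on the threshold. For $\underline M\ge2C$ they are at most $\rho/2$ in absolute value.

We finish with the thresholding argument of Bickel and Levina (2008) and Rothman, Levina and Zhu (2009). By (2.1), $|\Delta_{ij}|\le3\rho/2$ for all $i,j$. If $|\sigma_{u,ij}|\le\rho/2$, then $i\ne j$, because $\sigma_{u,ii}\ge c$ and $\rho\to0$. That entry is then set to zero, so $|\Delta_{ij}|=|\sigma_{u,ij}|$. In every case,

$$|\Delta_{ij}|\le3\min(|\sigma_{u,ij}|,\rho)\le3|\sigma_{u,ij}|^q\rho^{1-q}.$$

The norm of a symmetric matrix is at most its largest absolute row sum, so $\|\boldsymbol\Delta\|\lesssim m_Nr^{1-q}$. ∎

**Proof of Theorem 2.** The entrywise bound follows from $\|\mathbf D\|_{\max}+\|\boldsymbol\Delta\|_{\max}\lesssim r$. For the relative error, $\|\boldsymbol\Delta\|_{\boldsymbol\Sigma_X}\lesssim\|\boldsymbol\Delta\|\lesssim m_Nr^{1-q}$. Next,

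$$\|\mathbf A\boldsymbol\Sigma_X^{-1/2}\|=\|\boldsymbol\Sigma_X^{1/2}-\boldsymbol\Sigma_u\boldsymbol\Sigma_X^{-1/2}\|\lesssim\sqrt N\lesssim Nr.$$

Since $\|\mathbf D\|\lesssim Nr$, we also have $\|\boldsymbol\Sigma_X^{-1/2}\widetilde{\mathbf A}\|\lesssim Nr$. Taking $\mathbf U=\mathbf V=\boldsymbol\Sigma_X^{-1/2}$ in (A.3) gives $\|\boldsymbol\Sigma_X^{-1/2}\mathbf D\boldsymbol\Sigma_X^{-1/2}\|\lesssim Nr^2$. This matrix has rank at most $2K$, so $\|\mathbf D\|_{\boldsymbol\Sigma_X}\lesssim\sqrt Nr^2$. ∎

**Proof of Theorem 3.** Now $\|\boldsymbol\Delta\|\to0$, so the eigenvalues of $\widetilde{\boldsymbol\Sigma}_u$ lie in $[c/2,2C]$. Therefore $\widetilde{\boldsymbol\Sigma}_X$ is positive definite with bounded inverse, and both

$$\widetilde{\boldsymbol\Sigma}_X^{-1}\widetilde{\mathbf A}=\mathbf I-\widetilde{\boldsymbol\Sigma}_X^{-1}\widetilde{\boldsymbol\Sigma}_u\qquad\text{and}\qquad\mathbf A\boldsymbol\Sigma_X^{-1}=\mathbf I-\boldsymbol\Sigma_u\boldsymbol\Sigma_X^{-1}$$

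have bounded norm. Taking $\mathbf U=\widetilde{\boldsymbol\Sigma}_X^{-1}$ and $\mathbf V=\boldsymbol\Sigma_X^{-1}$ in (A.3), we obtain

$$\|\widetilde{\boldsymbol\Sigma}_X^{-1}-\boldsymbol\Sigma_X^{-1}\|=\|\widetilde{\boldsymbol\Sigma}_X^{-1}(\mathbf D+\boldsymbol\Delta)\boldsymbol\Sigma_X^{-1}\|\lesssim r+m_Nr^{1-q}.$$

The term $r$ is absorbed because $m_N\ge\sigma_{u,11}^q\ge c^q$. ∎

**Proof of Corollary 1.** We have $N^{-1/2}+b\lesssim\omega$ and $a_T\lesssim1$, while (3.3) says that $\nu\lesssim\omega$. Hence $\delta\lesssim\omega/a_T$.

In case 1, $\mathsf EI_t(z)\lesssim b$ gives $\kappa\lesssim1$. In the other cases we use $\kappa\lesssim\log T$. In case 2, Assumption 4(b) gives $\ell\log T\lesssim(Tb)^{1/3}\lesssim Tb^3$. In case 3, $\ell\log T\lesssim\log^2T\lesssim Tb^3$. Both yield $\nu\lesssim b$. In case 4, $\nu^2\lesssim\log T/(Nb)$. ∎

### Appendix A.4: Proof of Proposition 1

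*The model.* Take $N=T$, $b=T^{-1/2}$, $k(y)=(1-|y|)_+$ and $K=L_T=1$. Let $(F_t,z_t,u_t)$ be i.i.d., with $z_t$ standard normal and $a_T=f(1)$. Let $F_t$ be a fair random sign independent of $(z_t,u_t)$. Set $B_i=1$ for odd $i$ and $B_i=0$ for even $i$.

Put $g_t=1+\max\{0,\log(1/|z_t|)\}$. Given $z_t$, the $u_{it}$ are independent and symmetric. For odd $i$, $u_{it}^2=1$. For even $i$, $u_{it}^2$ equals $g_t$ with probability $1/g_t$ and zero otherwise. Then $\boldsymbol\Sigma_u(z)=\mathbf I$, the matrix $\boldsymbol\Sigma_X=\mathbf B\mathbf B'+\mathbf I$ is constant, and $\omega^2\asymp T^{-1/2}\log T$.

*The assumptions of WPLL.* The mixing, smoothness and conditional mean conditions are immediate. Also $\mathbf B'\mathbf B/N\to1/2$ and $\sum_tw_t(z)F_t^2=1$. The exponential moments hold for $\theta\le1/2$ because $\mathsf Ee^{g_t/2}<\infty$, and the growth conditions hold with $\iota=1/8$.

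It remains to check (3.1). Given $z_s,z_t$, the variable $u_s'u_t-\mathsf Eu_s'u_t$ is a sum of $N$ independent centred terms bounded by $g_s\vee g_t$. Its fourth moment is thus at most $3N^2\mathsf E(g_s\vee g_t)^4\lesssim N^2$. Finally, $\mathbf B'u_t$ is a sum of independent signs, so Hoeffding's inequality and a union bound give the second part of (3.1).

*The matrix $\mathbf S(0)$.* Fix $z=0$. With probability tending to one, $\sum_tk_t\asymp\sum_tk_t^2\asymp\sqrt T$ by Chebyshev's inequality, and $\min_t|z_t|\ge T^{-2}$ by a union bound. Condition on index values with these properties. Then

$$\max_tw_t\lesssim T^{-1/2},\qquad\sum_tw_t^2\asymp T^{-1/2},\qquad \tfrac12\log T\le g_t-1\le2\log T\ \text{ whenever }w_t>0.$$

For even $i$, the sums $S_{ii}-1=\sum_tw_t(u_{it}^2-1)$ are independent and centred, with variance $\tau^2=\sum_tw_t^2(g_t-1)\asymp\omega^2$. Their summands are $O(T^{-1/2}\log T)$. By the Berry–Esseen theorem, the distribution function of $(S_{ii}-1)/\tau$ differs from the standard normal one, $\Phi$, by $O(T^{-1/2}\log T/\tau)$. Hence

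$$\mathsf P\big(S_{ii}-1\le-\tfrac12\tau\sqrt{\log T}\,\big|\,z_1,\dots,z_T\big)\ge\Phi\big(-\tfrac12\sqrt{\log T}\big)-CT^{-1/4}\sqrt{\log T}\ge T^{-1/4},$$

since the normal tail is of order $T^{-1/8}/\sqrt{\log T}$. There are $\lfloor T/2\rfloor$ independent trials. So, with probability tending to one, some even $i_*$ satisfies

$$S_{i_*i_*}\le1-c\,\omega\sqrt{\log T}. \tag{A.7}$$

For $i\ne j$, the products $X_{it}X_{jt}$ are $O(\log T)$ and have bounded conditional variances. The classical Bernstein inequality and a union bound give $\max_{i\ne j}|S_{ij}-\sigma_{X,ij}|\lesssim\omega$ with probability tending to one. By Lemma 2, the diagonal errors are uniformly $o(1)$, again with probability tending to one.

*The estimators.* On these events, the columns of $\mathbf S-\mathbf A$ have norm $\lesssim\omega\sqrt N$, and Lemma 1 gives $\|\mathbf D\|_{\max}\lesssim\omega$. For large $M$, every off-diagonal entry of $\check{\boldsymbol\Sigma}_u$ is therefore set to zero. Its diagonal entries are $1+o(1)$, so $\widetilde{\boldsymbol\Sigma}_X$ is positive definite. Thus

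$$(\widetilde{\boldsymbol\Sigma}_u)_{i_*i_*}=S_{i_*i_*}+O(\omega),\qquad(\widetilde{\boldsymbol\Sigma}_X)_{i_*i_*}=S_{i_*i_*},\qquad(\widetilde{\boldsymbol\Sigma}_X^{-1})_{i_*i_*}\ge1/S_{i_*i_*},$$

the last by the Cauchy–Schwarz inequality. The corresponding entries of $\boldsymbol\Sigma_u$, $\boldsymbol\Sigma_X$ and $\boldsymbol\Sigma_X^{-1}$ all equal one. The three lower bounds now follow from (A.7). ∎

## References

BICKEL, P. AND LEVINA, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* **36**, 2577–2604.

DAVYDOV, YU. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* **13**, 691–696.

FAN, J., LI, K. AND LIAO, Y. (2021). Recent developments in factor models and applications in econometric learning. *Annual Review of Financial Economics* **13**, 401–430.

FAN, J., LIAO, Y. AND MINCHEVA, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society, Series B* **75**, 603–680.

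FAN, J., LIU, H. AND WANG, W. (2018). Large covariance estimation through elliptical factor models. *Annals of Statistics* **46**, 1383–1414.

FAN, J., WANG, W. AND ZHONG, Y. (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. *Journal of Machine Learning Research* **18**(207), 1–42.

HABIBNIA, A. AND KAZEMZADEH, H. (2026). Quantum algorithms for high-dimensional covariance matrix estimation: statistical accuracy and computational cost. arXiv:2612.14825.

HANSEN, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* **24**, 726–748.

LUO, Y., HAN, R. AND ZHANG, A. R. (2021). A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. *Linear Algebra and its Applications* **630**, 225–240.

MERLEVÈDE, F., PELIGRAD, M. AND RIO, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*, IMS Collections **5**, 273–292.

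ROTHMAN, A. J., LEVINA, E. AND ZHU, J. (2009). Generalized thresholding of large covariance matrices. *Journal of the American Statistical Association* **104**, 177–186.

WANG, H., PENG, B., LI, D. AND LENG, C. (2021). Nonparametric estimation of large covariance matrices with conditional sparsity. *Journal of Econometrics* **223**, 53–72.
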